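# Gaussian Processes on Compact Lie Groups, Stiefel Manifolds and Grassmannians in Time Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heat and Matérn Gaussian processes on compact homogeneous spaces are defined by series over irreducible representations. The general-purpose methods for summing these series and drawing sample paths have costs that grow exponentially with the dimension. We show that this growth can be avoided. On $\mathrm{SO}(n)$, $\mathrm{SU}(n)$, $\mathrm{Sp}(n)$, and all real Stiefel manifolds and Grassmannians, we construct random features with bias at most $\varepsilon$ that can be drawn and evaluated in $\mathrm{poly}(n,1/\varepsilon)$ operations. The bound is uniform in the rank, the length scale and the smoothness. It gives polynomial-time algorithms both for approximating the kernel and for sampling the process. On the groups, every bi-invariant kernel has an exactly unbiased feature given by one random determinant. On the homogeneous spaces, we prove that the heat kernel is, to any accuracy, an efficiently samplable mixture of kernels given by single Pfaffians.

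**Keywords:** Gaussian processes, random features, heat kernel, Lie groups, homogeneous spaces, Howe duality.

## 1 Introduction

To use a Gaussian process prior, one must be able to evaluate its kernel and to draw sample paths at many locations. Azangulov, Smolensky, Terenin and Borovitskiy (2024) developed methods for both tasks on compact Lie groups and their homogeneous spaces. These work well on small spaces such as $\mathrm{SO}(3)$ or $\mathrm{SO}(5)$. However, rotations, frames and subspaces come in families of unbounded dimension. This paper shows that both tasks remain tractable along these families.

**Notation.** The letters $C,c$ and the symbols $O(\cdot)$, $\mathrm{poly}(\cdot)$ involve only absolute constants. Inner products are linear in the first argument, and $\|\cdot\|_1$ is the trace norm. The column lengths of a partition $\lambda$ are $\lambda^t_1\ge\lambda^t_2\ge\cdots$, and $|\lambda|$ is its size. Costs are expected numbers of exact arithmetic operations. Elementary functions, incomplete gamma functions, and scalar uniform, normal or truncated gamma draws have unit cost. Dense matrix factorizations have polynomial cost.

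### 1.1 Heat and Matérn Kernels

Let $n\ge2$. We consider the groups $\mathrm{SU}(n)$ and $\mathrm{Sp}(n)\subset \mathrm U(2n)$, and the connected spaces

$$X=\mathrm O(n)/H,\qquad H=\mathrm O(n_1)\times\dots\times \mathrm O(n_q),\qquad q\ge1,\quad n_i\ge1,\quad \textstyle\sum_i n_i\le n. \tag{1}$$

Here $H$ is block diagonal and fixes the remaining coordinates. The family (1) includes the Stiefel manifolds $\mathrm V(p,n)=\mathrm O(n)/\mathrm O(n-p)$, the group $\mathrm{SO}(n)=\mathrm V(n-1,n)$, the Grassmannians $\mathrm{Gr}(p,n)$, and all real flag manifolds.

We use the metric induced by $\frac12\operatorname{Re}\operatorname{tr}(Z^*Z')$ on the Lie algebra. Passing to the Killing metric only rescales the length scale. Write $X=G/H$ in all cases, and let $D=\dim X$.

Let $\pi_\lambda$ be an irreducible representation of $G$ on $V_\lambda$, with character $\chi_\lambda$, dimension $d_\lambda$ and Casimir eigenvalue $c_\lambda\ge0$. Let $P_H$ be the projection onto the $H$-invariant vectors, and let $r_\lambda$ be its rank. The heat kernel, normalized to equal one on the diagonal, is

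$$k_t(gH,g'H)=\sum_{\lambda:\,r_\lambda>0}\mu_t(\lambda)\,\zeta_\lambda(g'^{-1}g),\qquad \zeta_\lambda(g)=\frac{\operatorname{tr}P_H\pi_\lambda(g)}{r_\lambda},\qquad \mu_t(\lambda)=\frac{d_\lambda r_\lambda e^{-tc_\lambda}}{Z(t)}. \tag{2}$$

Here $|\zeta_\lambda|\le1$, and $Z(t)$ makes the *spectral measure* $\mu_t$ a probability measure. Length scale $\kappa$ corresponds to $t=\kappa^2/2$.

Following Azangulov et al. (2024), the Matérn kernel with smoothness $\nu$ and length scale $\kappa$ is $\mathbb E\,k_t$, where $t$ has density proportional to

$$t^{\nu-1}e^{-2\nu t/\kappa^2}\cdot t^{D/2}Z(t). \tag{3}$$

Let $p_t$ be the heat kernel with respect to Riemannian volume, so that $Z(t)=\operatorname{vol}(X)\,p_t(x,x)$. Our spaces have nonnegative curvature. By Li and Yau (1986) and Cheeger and Yau (1981), respectively,

$$\partial_t\log p_t\ge-\frac D{2t},\qquad p_t(x,y)\ge(4\pi t)^{-D/2}e^{-d(x,y)^2/4t}. \tag{4}$$

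On the diagonal, the first inequality reads

$$\sum_\lambda\mu_t(\lambda)\,c_\lambda\le \frac D{2t}. \tag{5}$$

### 1.2 Random Features

A *random feature* for a kernel $k$ is a random function $\phi$ with $\mathbb E\,\phi(x)\overline{\phi(y)}\approx k(x,y)$. On $\mathbb R^D$ one takes $\phi(x)=e^{\mathrm i\langle\omega,x\rangle}$, with $\omega$ drawn from the spectral measure (Rahimi and Recht, 2007). This feature has modulus one, so its Monte Carlo error does not depend on $D$.

On a simple group $G$, the analogous *random phase* feature of Azangulov et al. (2024) is $\chi_\lambda(u^{-1}g)$, with $u$ Haar distributed. It has variance one, but its fourth moment is large. Indeed, for fixed $G$ the function $\chi_\lambda^2$ lies in a translation-invariant space of dimension at most a constant times $\|\lambda\|^{\dim G}$, and it equals $d_\lambda^2$ at the identity. By Cauchy–Schwarz, along any regular ray of weights,

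$$\mathbb E|\chi_\lambda|^4\gtrsim d_\lambda^4\,\|\lambda\|^{-\dim G}\asymp\|\lambda\|^{\dim G-2\operatorname{rank}G}.$$

On $G/H$ there is a second difficulty, since no Weyl formula is available for $\zeta_\lambda$ in general. One can average the kernel of $G$ over random elements of $H$. But as $\kappa\to0$, only a fraction of order $\kappa^{\dim H}$ of them contributes.

### 1.3 Previous Work and Contributions

The closest work is Azangulov et al. (2024), which supplies the two computational problems and the methods just described. On spheres, Han, Zandieh and Avron (2022) give features built from Gegenbauer polynomials, and Ahle et al. (2020) sketch high-degree dot-product kernels. Delogne and Jacques (2026) construct bounded features on Grassmannians, for kernels induced by rank-one projections. Parashar et al. (2026) treat general manifolds through a discretization. Koev and Edelman (2006) sum truncated zonal polynomial series by enumerating partitions.

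To our knowledge, no algorithm polynomial in $n$ was known for either task on real Stiefel manifolds or Grassmannians of unbounded rank. Nor were random features of polynomial cost known for these kernels on the groups. Our main result covers all of these cases.

**Theorem 1.** *Let $X$ be $\mathrm{SO}(n)$, $\mathrm{SU}(n)$, $\mathrm{Sp}(n)$, $\mathrm V(p,n)$ or $\mathrm{Gr}(p,n)$, with $1\le p<n$. Let $k$ be a normalized heat or Matérn kernel on $X$, with any $\kappa>0$ and $\nu>0$. For $0<\varepsilon<1/2$, there is a random function $\phi:X\to\mathbb C$ such that*

$$\sup_{x,y\in X}\big|\mathbb E\,\phi(x)\overline{\phi(y)}-k(x,y)\big|\le\varepsilon,\qquad \sup_{x\in X}|\phi(x)|\le (n/\varepsilon)^C.$$

*Drawing $\phi$, and evaluating it at a point given by a representative in $G$, each cost at most $(n/\varepsilon)^C$ operations.*

**Corollary 2.** *Fix $M$ points of $X$ and $0<\delta<1/2$. Take $S=\mathrm{poly}(n,1/\varepsilon)\log(M/\delta)$ independent copies $\phi_s$, and set*

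$$f(x)=S^{-1/2}\sum_{s=1}^S\big(z_s\operatorname{Re}\phi_s(x)+z_s'\operatorname{Im}\phi_s(x)\big),$$

*with independent standard normal $z_s,z_s'$. With probability at least $1-\delta$ over the features, the covariance of this Gaussian process is within $2\varepsilon$ of $k$ at all pairs of the given points.*

*Proof.* The covariance is $S^{-1}\sum_s\operatorname{Re}\big(\phi_s(x)\overline{\phi_s(y)}\big)$. Apply Hoeffding's inequality and a union bound. ∎

Thus kernel values can be approximated in polynomial time, and sampling at $M$ points costs $M\log(M/\delta)\,\mathrm{poly}(n,1/\varepsilon)$.

Several ingredients come from other fields. Unbiased estimation by squared random determinants goes back to Godsil and Gutman (1981). The Pfaffian calculus is that of free-fermion simulation (Terhal and DiVincenzo, 2002), and related moment bounds appear in Oszmaniec et al. (2022). Replacing a quartic interaction by a random quadratic one is the auxiliary-field method (Blankenbecler et al., 1981), which Neuberger (2008) applied to characteristic polynomials under the heat kernel measure. Trading an average over a group for an average over coherent states of its dual is the colour–flavour transformation of Zirnbauer (1996). The random walk in Section 3.3 resembles the isotropic weak measurement of Shojaee et al. (2018).

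## 2 Determinantal Features on Lie Groups

Let $G$ be $\mathrm{SO}(n)$, $\mathrm{SU}(n)$ or $\mathrm{Sp}(n)$, and let $E$ be its defining complex representation. Identify a highest weight $\lambda$ with a partition. For $\mathrm{SO}(2l)$, the partition uses the absolute value of the last entry.

There are explicit orthonormal vectors $v_1,v_2,\ldots\in E$ such that

$$e_\lambda=\bigotimes_{j}\big(v_1\wedge\dots\wedge v_{\lambda^t_j}\big)$$

is a unit highest weight vector of weight $\lambda$ (Goodman and Wallach, 2009). They are coordinate vectors for $\mathrm{SU}(n)$ and $\mathrm{Sp}(n)$. For $\mathrm{SO}(n)$ they are $(e_{2j-1}+\mathrm ie_{2j})/\sqrt2$, with the last one conjugated when the last entry of $\lambda$ is negative.

Put $N=|\lambda|$ and $U_j(g)=[\,gv_1\ \cdots\ gv_{\lambda^t_j}]$. Let $u\in G$ be Haar distributed, and let $A_1,A_2,\dots$ be independent $N\times\dim E$ matrices of standard complex normal entries. Define the $N\times N$ determinant

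$$\phi_\lambda(g)=\frac1{\sqrt{N!}}\det\big[\,A_1U_1(gu)\ \ A_2U_2(gu)\ \ \cdots\,\big].$$

**Theorem 3.** *For all $g,g'\in G$,*

$$\mathbb E\,\phi_\lambda(g)\overline{\phi_\lambda(g')}=\chi_\lambda(g'^{-1}g)/d_\lambda,\qquad \mathbb E|\phi_\lambda(g)|^4=|\lambda|+1.$$

*Proof.* The matrix is $AU(gu)$, where $A=[A_1\ A_2\ \cdots]$ and $U=\bigoplus_jU_j$ has orthonormal columns. Distinct maximal minors of $A$ are uncorrelated, and each has second moment $N!$. Two applications of Cauchy–Binet give

$$\mathbb E_A\,\phi_\lambda(g)\overline{\phi_\lambda(g')}=\det\big(U(g'u)^*U(gu)\big)=\langle\pi_\lambda(gu)e_\lambda,\pi_\lambda(g'u)e_\lambda\rangle.$$

Averaging over $u$ and using Schur's lemma proves the first claim.

For fixed $g$ and $u$, the entries of $AU(gu)$ are independent standard complex normals. Its squared absolute determinant is therefore a product of independent gamma variables with shapes $1,\dots,N$. The second moment of this product is $N!\,(N+1)!$. ∎

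Every normalized real bi-invariant kernel has the form $\sum_\lambda a_\lambda\operatorname{Re}\chi_\lambda$, with $a_\lambda\ge0$ and $\sum_\lambda a_\lambda d_\lambda=1$ (Azangulov et al., 2024). Draw $\lambda$ with probability $a_\lambda d_\lambda$. Then $\operatorname{Re}\big(\phi_\lambda(g)\overline{\phi_\lambda(g')}\big)$ estimates the kernel without bias or truncation, with variance at most $1+\mathbb E|\lambda|$.

## 3 Pfaffian Features on Homogeneous Spaces

The features of Section 2 are not $H$-invariant, so they do not descend to $G/H$. Throughout this section $X$ is as in (1). We look for $H$-invariant vectors that are still simple enough to compute with.

### 3.1 Gaussian Vectors

Let $m$ be a positive multiple of four, and let $F=F_n=\Lambda(\mathbb C^n\otimes\mathbb C^m)$ be the exterior algebra, with unit $\Omega$. The group $\mathrm O(n)$ acts on it by $\Pi(g)=\Lambda(g\otimes I)$. Let $a_{ij}^*$ be exterior multiplication by $e_i\otimes e_j$, and define

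$$\gamma_{i,2j-1}=a_{ij}^*+a_{ij},\qquad \gamma_{i,2j}=\mathrm i(a_{ij}^*-a_{ij}).$$

These are pairwise anticommuting self-adjoint involutions. For $v\in\mathbb R^n\otimes\mathbb R^{2m}$, put $\gamma(v)=\sum v_{i\alpha}\gamma_{i\alpha}$.

Products of operators $\gamma(v)$ with $|v|=1$ form the group $\mathrm{Pin}(2nm)$. It acts irreducibly on $F$ and is a double cover of $\mathrm O(2nm)$. An orthogonal matrix is lifted, up to sign, by factoring it into reflections.

We call $\psi\in F$ *Gaussian* if, up to a phase, $\psi=\gamma(v_1)\cdots\gamma(v_j)\Omega$ for some unit vectors $v_i$. We store $\psi$ as this list, which can be taken to have polynomial length.

If $g$ is the reflection along a unit vector $v\in\mathbb R^n$, then $\Pi(g)=\prod_{\alpha=1}^{2m}\gamma(v\otimes e_\alpha)$. This follows from $\gamma_{i,2j-1}\gamma_{i,2j}=\mathrm i(1-2a_{ij}^*a_{ij})$ and $\mathrm i^m=1$. Hence every $\Pi(g)$ is an explicit element of $\mathrm{Pin}(2nm)$, with no sign ambiguity.

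Inner products of Gaussian vectors are computed in polynomial time by Wick's formula

$$\langle\gamma(v_1)\cdots\gamma(v_{2j})\Omega,\Omega\rangle=\operatorname{Pf}\big[\langle\gamma(v_i)\gamma(v_{i'})\Omega,\Omega\rangle\big]_{i<i'}.$$

For an odd number of factors the inner product is zero.

**Proposition 4.** *Let $\psi$ be an $H$-invariant Gaussian vector, and let $R$ be Haar distributed in $\mathrm{Pin}(2nm)$. Then $\phi(gH)=2^{nm/2}\langle\Pi(g)\psi,R\Omega\rangle$ can be drawn and evaluated at cost $\mathrm{poly}(n,m)$, and*

$$\mathbb E\,\phi(gH)\overline{\phi(g'H)}=\langle\Pi(g'^{-1}g)\psi,\psi\rangle,\qquad \mathbb E|\phi(gH)|^4\le2\sqrt{nm}.$$

*Proof.* Appendix A.

It remains to write the heat kernel as an average of the functions $\langle\Pi(g)\psi,\psi\rangle$.

### 3.2 The Dual Group

The operators $M_{\alpha\beta}=\frac12\sum_i\gamma_{i\alpha}\gamma_{i\beta}$, for $\alpha<\beta$, generate a representation $\sigma$ of $K=\mathrm{Spin}(2m)$ that commutes with $\Pi$. We choose the Cartan coordinates so that the $j$th one acts as $n/2-\sum_ia_{ij}^*a_{ij}$.

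Let $(\sigma_\eta,W_\eta)$ be the irreducible representation of $K$ with highest weight $\eta$. Its Casimir eigenvalue is $c'_\eta=\|\eta+\rho\|^2-\|\rho\|^2$, where $\rho=(m-1,\dots,0)$. Irreducible representations of $\mathrm O(n)$ are labelled by partitions with $\lambda^t_1+\lambda^t_2\le n$.

**Result 5** (skew Howe duality; Howe, 1995; Neergård, 2020). *Under $\mathrm O(n)\times K$,*

$$F_n=\bigoplus_{\lambda:\ \lambda_1\le m}V_\lambda\otimes W_{\eta(\lambda)},\qquad \eta(\lambda)=\big(\tfrac n2-\lambda^t_m,\dots,\tfrac n2-\lambda^t_1\big).$$

*In particular, the $\mathrm O(n)$-invariants form one irreducible $K$-module, with highest weight vector $\Omega$.*

The space of $H$-invariants therefore has two descriptions as a $K$-module:

$$F^H=\bigoplus_{\lambda_1\le m} V_\lambda^H\otimes W_{\eta(\lambda)}=F_{n_1}^{\mathrm O(n_1)}\otimes\dots\otimes F_{n_q}^{\mathrm O(n_q)}\otimes F_1^{\otimes(n-\sum n_i)}. \tag{6}$$

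The first matches the spectral expansion of the kernel. The second lets us sample one factor at a time.

Define $w_\lambda=\dim W_{\eta(\lambda)}/(d_\lambda\dim W_{\eta(\emptyset)})$ if $\lambda_1\le m$, and $w_\lambda=0$ otherwise.

**Lemma 6.** *The sum $c_\lambda+c'_{\eta(\lambda)}$ does not depend on $\lambda$. Moreover, $0\le1-w_\lambda\le3c_\lambda/m$ for every $\lambda$.*

*Proof.* Appendix A.

The sign in this lemma is what makes the construction work. Heat flow on $X$ multiplies the $\lambda$-component by a constant times $e^{+tc'_{\eta(\lambda)}}$. We now realize this multiplier as an average of positive elements of the complexified group $K_{\mathbb C}$.

### 3.3 A Tilted Random Walk

For $Y\in K_{\mathbb C}$, write $YY^*=ue^{\mathbf a}u^{-1}$ with $u\in K$ and $\mathbf a\in\mathbb R^m$ dominant. This decomposition is computed from the $2m\times2m$ matrix representing $Y$. The element $e^{\mathbf a}$ multiplies a vector of weight $\eta$ by $e^{\langle\eta,\mathbf a\rangle}$.

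Weyl's character formula gives

$$\Theta_\eta(Y):=\operatorname{tr}\sigma_\eta(YY^*)=\frac{\mathcal A_{\eta+\rho}(e^{\mathbf a})}{\mathcal A_\rho(e^{\mathbf a})},\qquad \mathcal A_l(x)=\frac12\sum_\pm\det\big[x_i^{l_j}\pm x_i^{-l_j}\big].$$

The denominator is almost surely nonzero at the points we query, except at $Y=I$, where we use the dimension formula.

Put $B=n^2m^3$ and let $0<h\le1/B$. Let $\xi$ be uniform on the sphere of radius $(h\dim K/2)^{1/2}$ in $\mathrm i\,\mathfrak{so}(2m)$. All weights we use satisfy $|\eta_j|\le n/2$, so $\|\sigma_\eta(2\xi)\|^2\le Bh\le1$.

By Schur's lemma, $\mathbb E\,\sigma_\eta(e^{2\xi})$ is a scalar. Odd moments of $\xi$ vanish, and $\frac12\mathbb E\,\sigma_\eta(2\xi)^2=hc'_\eta I$. Hence

$$\mathbb E\,\sigma_\eta(e^{2\xi})=b_\eta I,\qquad \log b_\eta=hc'_\eta+O(B^2h^2). \tag{7}$$

Let $Y_T=Y_0e^{\xi_1}\cdots e^{\xi_T}$, and write $\mathbb E_0$ for expectation when the steps are independent copies of $\xi$. Averaging from the innermost step outward gives

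$$\mathbb E_0\,\sigma_\eta(Y_TY_T^*)=b_\eta^T\,\sigma_\eta(Y_0Y_0^*). \tag{8}$$

The *$\eta$-tilted walk* is the law with density $\Theta_\eta(Y_T)/(b_\eta^T\Theta_\eta(Y_0))$ relative to independent steps. It is a Markov chain whose step from $Y$ has density proportional to $\Theta_\eta(Ye^\xi)/\Theta_\eta(Y)$. This ratio lies in $[e^{-1},e]$. So each step can be drawn exactly by rejection, at cost $\mathrm{poly}(n,m)$.

We use this walk twice. Its first use is to split positive operators into Gaussian vectors.

**Lemma 7.** *Let $U$ be one of the tensor factors on the right of (6). Given $Y\in K_{\mathbb C}$ and $0<\delta<1/2$, one can draw a Gaussian vector $\psi\in U$ such that*

$$\Big\|\mathbb E\,\psi\psi^*-\frac{\sigma(YY^*)|_U}{\operatorname{tr}\sigma(YY^*)|_U}\Big\|_1\le\delta,$$

*at cost $\mathrm{poly}(n,m,\log(1/\delta))$.*

*Proof.* Appendix A.

### 3.4 The Heat Kernel as a Mixture of Pfaffians

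**Theorem 8.** *Let $X$ be any space of the form (1), let $t>0$, and let $0<\varepsilon<1/2$. Given one draw of $\lambda$ from $\mu_t$, one can produce an $H$-invariant Gaussian vector $\psi$ with*

$$\sup_{g\in \mathrm O(n)}\big|\mathbb E\langle\Pi(g)\psi,\psi\rangle-k_t(gH,H)\big|\le C\varepsilon.$$

*Both $m$ and the cost are $\mathrm{poly}(n,t,1/t,1/\varepsilon)$.*

*Proof.* Let $m$ be the least positive multiple of four with $m\ge3D/(t\varepsilon)$. Let $T$ be the least positive integer such that $h=t/T\le\varepsilon/(B^2(1+t))$. The algorithm is as follows.

1. If $\lambda_1>m$, return $\Omega$.
2. Run the $\eta(\lambda)$-tilted walk from $I$ for $T$ steps, and call its endpoint $Y$.
3. Apply Lemma 7 with this $Y$ and $\delta=\varepsilon/n$, independently to each tensor factor in (6). Return the product of the resulting vectors.

The output is Gaussian and lies in $F^H$.

To analyze it, suppose first that $\lambda$ is drawn from

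$$\tilde\mu(\lambda)=\tilde Z^{-1}\,r_\lambda\dim W_{\eta(\lambda)}\,b_{\eta(\lambda)}^T,\qquad\lambda_1\le m.$$

After averaging over $\lambda$, the walk in step 2 has density

$$\sum_\lambda\tilde\mu(\lambda)\frac{\Theta_{\eta(\lambda)}(Y)}{b_{\eta(\lambda)}^T\dim W_{\eta(\lambda)}}=\tilde Z^{-1}\operatorname{tr}\sigma(YY^*)|_{F^H}$$

relative to independent steps. Here we used the first description in (6).

Let $\mathcal D_Y$ be $\sigma(YY^*)|_{F^H}$ divided by its trace. This trace cancels against the density above, so (8) yields

$$\mathbb E\,\mathcal D_Y=\tilde Z^{-1}\,\mathbb E_0\,\sigma(YY^*)|_{F^H}=\tilde Z^{-1}\bigoplus_\lambda b_{\eta(\lambda)}^T\,I_{V_\lambda^H\otimes W_{\eta(\lambda)}}.$$

Extending $\mathcal D_Y$ by zero to $F$, we obtain the exact identity

$$\mathbb E\operatorname{tr}\big(\Pi(g)\mathcal D_Y\big)=\sum_\lambda\tilde\mu(\lambda)\,\zeta_\lambda(g). \tag{9}$$

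By the second description in (6), $\mathcal D_Y$ is the tensor product of the operators approximated in Lemma 7. There are at most $n$ factors, so $\|\mathbb E[\psi\psi^*\mid Y]-\mathcal D_Y\|_1\le\varepsilon$. Thus $\mathbb E\langle\Pi(g)\psi,\psi\rangle$ is within $\varepsilon$ of (9).

It remains to compare $\tilde\mu$ with $\mu_t$. Since $TB^2h^2\le\varepsilon$, equation (7) and Lemma 6 give

$$\tilde\mu(\lambda)\propto\mu_t(\lambda)\,w_\lambda\,e^{O(\varepsilon)}.$$

By (5) and Lemma 6, $\sum_\lambda\mu_t(\lambda)(1-w_\lambda)\le3D/(2tm)\le\varepsilon$. The two measures are therefore within $O(\varepsilon)$ in total variation. Both $\zeta_\lambda(g)$ and $\langle\Pi(g)\psi,\psi\rangle$ have modulus at most one. Replacing $\tilde\mu$ by $\mu_t$ in the input and in (9) changes each expectation by $O(\varepsilon)$, and (2) completes the proof. ∎

The algorithm never evaluates a zonal spherical function of $X$. It uses only characters of $K$.

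## 4 Computational Techniques for Heat and Matérn Kernels

Two tasks remain: drawing $\lambda$, and removing the dependence of the cost on $t$.

### 4.1 Sampling the Spectral Measure

The spectral measure can be spread over exponentially many partitions. On the spaces of Theorem 1, its partial sums are determinants or Pfaffians.

**Proposition 9.** *Let $X$ be as in Theorem 1, and let $0<t_0,\varepsilon<1/2$. At cost $\mathrm{poly}(n,1/t_0,1/\varepsilon)$, one can do the following.*

1. *Compute a sum $\hat Z(t)=\sum_jz_je^{-tE_j}$ of polynomially many terms, with $z_j,E_j\ge0$, such that $(1-\varepsilon)Z(t)\le\hat Z(t)\le Z(t)$ for all $t\ge t_0$.*
2. *For any $t\ge t_0$, draw $\lambda$ from a law within $\varepsilon$ of $\mu_t$ in total variation, with $|\lambda|\le\mathrm{poly}(n,1/t_0,1/\varepsilon)$.*

*Proof.* Appendix A.

### 4.2 Short Length Scales

For a space (1), let $P_1,\dots,P_q$ be the coordinate projections onto the blocks of $H$, and let $P_0=I-\sum_iP_i$. Define

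$$\iota(gH)=\big(gP_0/\sqrt2,\ gP_1g^\top/2,\ \dots,\ gP_qg^\top/2\big).$$

For $\mathrm{SU}(n)$ and $\mathrm{Sp}(n)$, define $\iota(g)=g/\sqrt2$. The target carries the Frobenius norm. The following is the usual short-time approximation, with its dependence on the dimension made polynomial.

**Proposition 10.** *There is an absolute constant $C_0$ such that, for $t\le n^{-C_0}$ and all $x,y\in X$,*

$$\big|p_t(x,y)-(4\pi t)^{-D/2}e^{-\|\iota(x)-\iota(y)\|^2/4t}\big|\le n^{C_0}\,t\,p_t(x,x).$$

*Proof.* Appendix A.

### 4.3 Approximation Error and Computational Cost

*Proof of Theorem 1.* It suffices to obtain bias $O(\varepsilon)$. Put $t_0=\varepsilon n^{-C_0}$.

For the heat kernel, set $t=\kappa^2/2$. For the Matérn kernel, draw $t$ from (3) after replacing $t^{D/2}Z(t)$ by $s^{D/2}\hat Z(s)$, where $s=\max(t,t_0)$. By Proposition 9, and by Proposition 10 on the diagonal, this changes the density by a factor $1+O(\varepsilon)$. The new law is a mixture of polynomially many truncated gamma laws, so it can be sampled.

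Given $t$, draw $\phi$ as follows.

- If $t<t_0$, take $\phi(x)=e^{\mathrm i\langle\omega,\iota(x)\rangle}$, where $\omega\sim\mathrm N(0,I/2t)$ in the real ambient space. Its covariance is $e^{-\|\iota(x)-\iota(y)\|^2/4t}$, which is within $2\varepsilon$ of $k_t$ by Proposition 10.
- If $t>D/\varepsilon$, take $\phi=1$. Every nonzero Laplace eigenvalue of $X$ is at least one, so (2) and (5) give $|k_t-1|\le\varepsilon$.
- Otherwise, draw $\lambda$ by Proposition 9. On $\mathrm{SU}(n)$ and $\mathrm{Sp}(n)$, apply Theorem 3. On the other spaces, apply Theorem 8 and then Proposition 4.

The bias is $O(\varepsilon)$ and the cost is $\mathrm{poly}(n,1/\varepsilon)$. At every point, $\mathbb E|\phi|^2=1$ and $\mathbb E|\phi|^4\le Q$ for some $Q=\mathrm{poly}(n,1/\varepsilon)$.

Finally, replace $\phi$ by $\phi\min(1,R/|\phi|)$ with $R=\sqrt Q/\varepsilon$. The mean square change is at most $Q/R^2=\varepsilon^2$. Hence the covariance changes by at most $2\varepsilon$. ∎

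## 5 Conclusion

On the classical groups, Stiefel manifolds and Grassmannians treated here, intrinsic heat and Matérn priors can be evaluated and sampled in time polynomial in the dimension and the inverse accuracy. The errors are additive, and we have not optimized the exponents, which are large in Section 3. The determinant of Section 2 is simple enough to implement directly.

The same features exist on every space (1), including all real flag manifolds, and they are equally cheap to evaluate. For those spaces, the only step we have not shown to be polynomial is drawing $(t,\lambda)$. Finding such a sampler remains open.

## Appendix A. Proofs

### Proof of Proposition 4

Put $L=nm$. Draw $R$ by lifting a Haar orthogonal matrix with a random sign. The cost bound follows from Wick's formula. Irreducibility gives $\mathbb E\,(R\Omega)(R\Omega)^*=2^{-L}I$, which proves the covariance formula.

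Since $\Pi(g)\psi$ is Gaussian, invariance of Haar measure reduces the fourth moment to $4^L\,\mathbb E|\langle R\Omega,\Omega\rangle|^4$. The inner product vanishes on the odd component of $\mathrm{Pin}(2L)$.

On $\mathrm{Spin}(2L)$, its square is the diagonal matrix coefficient of $\Omega\otimes\Omega$. This vector generates the irreducible representation with highest weight $(1,\dots,1)$, whose dimension is $\frac12\binom{2L}L$. By Schur orthogonality, the fourth moment equals $4^L/\binom{2L}L\le2\sqrt L$. ∎

### Proof of Lemma 6

The orthonormal generators of $\mathfrak{so}(n)$ act on $F$ by $L_{ij}=\frac12\sum_\alpha\gamma_{i\alpha}\gamma_{j\alpha}$. Up to scalar terms,

$$\sum_{i<j}L_{ij}^2=\frac12\sum_{i<j,\ \alpha<\beta}\gamma_{i\alpha}\gamma_{j\alpha}\gamma_{i\beta}\gamma_{j\beta},\qquad \sum_{\alpha<\beta}M_{\alpha\beta}^2=\frac12\sum_{i<j,\ \alpha<\beta}\gamma_{i\alpha}\gamma_{i\beta}\gamma_{j\alpha}\gamma_{j\beta}.$$

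Exchanging the two middle factors shows that these sums cancel. So the two Casimir operators add up to a scalar.

The character of $\Pi$ is $\det(I+g)^m$. It is nonnegative and vanishes outside $\mathrm{SO}(n)$. Let $g$ have density proportional to it. By Result 5 and character orthogonality,

$$w_\lambda=\mathbb E\,\chi_\lambda(g)/d_\lambda\le1.$$

Write $g=e^Z$, with rotation angles $\theta_j\in[-\pi,\pi]$. Then $|Z|^2=\sum_j\theta_j^2\le\frac{\pi^2}4(n-\operatorname{tr}g)$.

The adjoint action of $\mathrm O(n)$ is irreducible, so $-\operatorname{tr}\pi_\lambda(Z)^2/d_\lambda=c_\lambda|Z|^2/\binom n2$. Using $1-\cos x\le x^2/2$, we get

$$1-w_\lambda\le\frac{\pi^2c_\lambda}{4n(n-1)}\,\mathbb E(n-\operatorname{tr}g).$$

Weyl's dimension formula for $K$ gives

$$\mathbb E\operatorname{tr}g=\frac{\dim W_{\eta((1))}}{\dim W_{\eta(\emptyset)}}=\prod_{i=1}^{m-1}\frac{(i+1)(n+i-1)}{i(n+i)}=\frac{mn}{n+m-1}.$$

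Thus $\mathbb E(n-\operatorname{tr}g)\le n(n-1)/m$, and the claim follows. ∎

### Proof of Lemma 7

First let $U$ be $F_1$ or its even part $F_1^{\mathrm O(1)}$. Write $YY^*=ue^{\mathbf a}u^{-1}$. The eigenvectors of $\sigma(YY^*)$ on $F_1$ are the Gaussian vectors $\sigma(u)\bigwedge_{j\in J}e_j$, for $J\subseteq\{1,\dots,m\}$. Their eigenvalues are proportional to $\prod_{j\in J}e^{-\mathbf a_j}$.

So we draw $J$ by independent Bernoulli trials. For the even part, we condition on $|J|$ being even, using a two-state recursion on the parity. In both cases the error is zero.

Now let $U=F_{n'}^{\mathrm O(n')}$ with $n'\ge2$. By Result 5, $U=W_\eta$ with $\eta=(n'/2,\dots,n'/2)$. Run the $\eta$-tilted walk from $Y_0=Y$ for $T$ steps. Write $Y_TY_T^*=ue^{\mathbf a}u^{-1}$ with $\mathbf a$ dominant, and return $\psi=\sigma(u)\Omega$.

Put $\mathcal D_j=\sigma_\eta(Y_jY_j^*)/\Theta_\eta(Y_j)$. By (8), $\mathbb E\,\mathcal D_T=\mathcal D_0$ under the tilted law. It therefore suffices to bound $\mathbb E\|\mathcal D_T-\psi\psi^*\|_1$.

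The only simple root not orthogonal to $\eta$ is $(0,\dots,0,1,1)$. Hence every weight of $W_\eta$ other than $\eta$ is at most

$$\eta^-=\eta-(0,\dots,0,1,1)$$

in the dominance order. Since $n'\ge2$, the weight $\eta^-$ is dominant, and $W_{\eta^-}$ occurs in $F_{n'}$ for $\lambda=(2)$. Both modules have dimension at most $2^{nm}$.

The vector $\psi$ is an eigenvector of $\mathcal D_T$. Summing the other eigenvalues gives

$$\|\mathcal D_T-\psi\psi^*\|_1\le2^{nm+1}\frac{e^{\langle\eta^-,\mathbf a\rangle}}{\Theta_\eta(Y_T)}\le2^{nm+1}\frac{\Theta_{\eta^-}(Y_T)}{\Theta_\eta(Y_T)}.$$

Comparing highest weights also gives $\Theta_{\eta^-}(Y)\le2^{nm}\Theta_\eta(Y)$. Take the tilted expectation and apply (8) to $\eta^-$. This yields

$$\mathbb E\|\mathcal D_T-\psi\psi^*\|_1\le2^{2nm+1}\,(b_{\eta^-}/b_\eta)^T.$$

Finally, $c'_\eta-c'_{\eta^-}=2n'$. Take $h=c/B^2$ with $c$ small. Then (7) gives $b_{\eta^-}/b_\eta\le e^{-h}$, so $T=\lceil h^{-1}\log(2^{2nm+1}/\delta)\rceil$ steps suffice. ∎

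### Proof of Proposition 9

Let $m$ be the least positive multiple of four with $m\ge3D/(t_0\varepsilon)$. For spaces of the form (1), use the numbers $w_\lambda$ of Lemma 6. For $\mathrm{SU}(n)$ and $\mathrm{Sp}(n)$, let $w_\lambda$ be the indicator of $\lambda_1\le m$. On these groups $c_\lambda\ge\lambda_1$, so $1-w_\lambda\le3c_\lambda/m$ holds in every case.

Set

$$\hat Z(t)=\sum_\lambda d_\lambda r_\lambda w_\lambda e^{-tc_\lambda}.$$

By (5), this satisfies the bounds in part 1. For the same reason, the law proportional to its summands is within $\varepsilon$ of $\mu_t$. This law has $|\lambda|\le nm$. We must compute the sum and sample from it.

We encode $\lambda$ by a subset $I$ of polynomially many integers or half-integers of polynomial size. In each case $c_\lambda$ will be determined by $\sum_{y\in I}y$ and $\sum_{y\in I}y^2$. We claim that

$$\mathcal Q(z)=\sum_I d_\lambda r_\lambda w_\lambda\prod_{y\in I}z_y$$

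can be evaluated in polynomial time.

*Groups.* For $\mathrm{SU}(n)$, take $I=\{\lambda_i+n-i\}$ with $\lambda_n=0$. For $\mathrm{Sp}(n)$, take $I=\{\lambda_i+n+1-i\}$. By Weyl's formula, $d_\lambda$ is an explicit constant times $\det[\alpha(y)]_{y\in I}$, where $\alpha(y)=(y^{j-1})_{j\le n}$ or $(y^{2j-1})_{j\le n}$, respectively.

By Cauchy–Binet, $\mathcal Q$ is a constant times $\det\sum_yz_y\alpha(y)\alpha(y)^\top$. For $\mathrm{SU}(n)$ we keep only the part linear in $z_0$.

*Stiefel manifolds.* Put $l=\eta(\lambda)+\rho$, so that $l_1>\dots>l_{m-1}>|l_m|$. By Lemma 6, $c_\lambda$ is a constant minus $\sum_jl_j^2$. Also, $d_\lambda w_\lambda$ is an explicit constant times $\det[\alpha(l_i)]$, where now $\alpha(y)=(y^{2(m-j)})_{j\le m}$.

By (6), $r_\lambda$ is the multiplicity of $W_{\eta(\lambda)}$ in $F_{n-p}^{\mathrm O(n-p)}\otimes F_1^{\otimes p}$. The character of $F_1$ is $\prod_j(x_j^{1/2}+x_j^{-1/2})$. Let $f_s$ be the coefficient of $x^s$ in $(x^{1/2}+x^{-1/2})^p$, and put $l^0_j=(n-p)/2+m-j$. Extracting the coefficient of $x^l$ in $\mathcal A_{l^0}(x)\prod_j(x_j^{1/2}+x_j^{-1/2})^p$ gives

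$$r_\lambda=\frac12\sum_\pm\det[\beta^\pm(l_i)],\qquad\beta^\pm(y)=\big(f_{y-l^0_j}\pm f_{y+l^0_j}\big)_{j\le m}.$$

Enumerate the polynomially many values of $l_m$. For each, let $y$ range over $l_m$ and the points of $n/2+\mathbb Z$ in $(|l_m|,\,n/2+m-1]$. Its contribution to $\mathcal Q$ is a constant times the part linear in $z_{l_m}$ of

$$\sum_\pm\det\sum_yz_y\,\alpha(y)\beta^\pm(y)^\top.$$

*Grassmannians.* We may assume $p\le n/2$. By James and Constantine (1974), $r_\lambda=1$ if $\lambda$ has even parts and at most $p$ rows, and $r_\lambda=0$ otherwise. In the preceding coordinates this means

$$l=(y_1+1,\,y_1,\,\dots,\,y_{m/2}+1,\,y_{m/2}),\qquad n/2-p\le y_i\le n/2+m-2.$$

Take $I=\{y_i\}$. As in de Bruijn (1955), $\mathcal Q$ is a constant times

$$\operatorname{Pf}\sum_yz_y\big(\alpha(y+1)\alpha(y)^\top-\alpha(y)\alpha(y+1)^\top\big).$$

Indeed, the coefficient of $\prod_iz_{y_i}$ in this Pfaffian is $\det[\alpha(l_i)]$. It vanishes when two pairs overlap.

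*Counting and sampling.* Substitute $z_y=q_1^{2y}q_2^{4y^2}$ and interpolate in $q_1,q_2$. This gives the total weight for each value of $c_\lambda$, and hence $\hat Z$.

To exclude a set of sites, put their variables equal to zero. To force a set $J$ of sites into $I$, multiply their variables by a third indeterminate and extract its coefficient of degree $|J|$. We can thus compute every conditional inclusion probability in polynomial time, and draw $I$ one site at a time. ∎

### Proof of Proposition 10

*Geometry of the embedding.* For $Z$ orthogonal to the Lie algebra of $H$ and $i\ge1$, we have $\|[Z,P_i]\|_F^2=2\|ZP_i\|_F^2$. Hence $\iota$ is isometric.

Unit-speed geodesics are orbits of one-parameter subgroups whose generators act on the ambient space with norm at most two. Their ambient acceleration is therefore at most two.

Fix the base point $o$, and put $d=d(x,o)$ and $v=\iota(x)-\iota(o)$. Let $v^\perp$ be the component of $v$ normal to $X$ at $x$, and let $\mathbf H=\Delta\iota$ be the mean curvature vector. The acceleration bound gives

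$$\|v\|^2\ge d^2-d^4/3,\qquad\|v^\perp\|\le d^2,\qquad\|\mathbf H\|\le2D.$$

We also have $d\le Cn\|v\|$. To see this, let $x=gH$. There is $h\in H$ with $\|g-h\|_F\le C\|v\|$: for a space (1), take the orthogonal polar factors of the diagonal blocks of $g$. If $\|v\|\le c/\sqrt n$, the principal logarithm of $gh^{-1}$ lies in the Lie algebra and has norm at most $C\|v\|$. Otherwise, use $\operatorname{diam}X\le C\sqrt n$.

*The error equation.* Let $\Gamma_\tau(x)=(4\pi\tau)^{-D/2}e^{-\|v\|^2/4\tau}$ and $s=d^2/\tau$. Direct differentiation gives

$$(\partial_\tau-\Delta)\Gamma_\tau=V_\tau\Gamma_\tau,\qquad V_\tau=\frac{\|v^\perp\|^2}{4\tau^2}+\frac{\langle\mathbf H,v^\perp\rangle}{2\tau},\qquad |V_\tau|\le s^2+Ds.$$

Since $\Gamma_\tau$ tends to the unit mass at $o$, Duhamel's formula gives

$$\Gamma_t-p_t(\cdot,o)=\int_0^te^{(t-\tau)\Delta}(V_\tau\Gamma_\tau)\,d\tau.$$

Let $A\ge D$ be a sufficiently large fixed power of $n$, and suppose $t\le A^{-2}$. We split $V_\tau\Gamma_\tau$ according to whether $s\le A$.

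*The region $s\le A$.* Here $|V_\tau|\le2A^2$, and (4) gives $\Gamma_\tau\le e^{d^4/12\tau}p_\tau\le3p_\tau$. By the semigroup property, this region contributes at most $6A^2t\,p_t(x,o)\le6A^2t\,p_t(o,o)$.

*The region $s>A$.* Here

$$|V_\tau|\Gamma_\tau\le(4\pi\tau)^{-D/2}(s^2+Ds)\,e^{-s/(Cn^2)}.$$

By the choice of $A$, this is at most $2^{-D}(4\pi\tau)^{-D/2}$. Bishop's volume comparison bounds its integral over the region by the corresponding Euclidean integral, which is at most $2^{-D}$.

For $\tau\le t/2$, use the integral bound together with $p_{t-\tau}\le2^{D/2}p_t(o,o)$, which follows from the first inequality in (4). For $\tau>t/2$, use the pointwise bound and the second inequality in (4). In both cases the integrand is at most $p_t(o,o)$.

The total error is thus at most $7A^2t\,p_t(o,o)$. Choose $C_0$ with $n^{C_0}\ge7A^2$. ∎

## References

T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

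I. Azangulov, A. Smolensky, A. Terenin and V. Borovitskiy. Stationary kernels and Gaussian processes on Lie groups and their homogeneous spaces I: the compact case. *J. Mach. Learn. Res.* 25, 2024. arXiv:2208.14960.

R. Blankenbecler, D. Scalapino and R. Sugar. Monte Carlo calculations of coupled boson-fermion systems. I. *Phys. Rev. D* 24, 1981.

N. G. de Bruijn. On some multiple integrals involving determinants. *J. Indian Math. Soc.* 19, 1955.

J. Cheeger and S.-T. Yau. A lower bound for the heat kernel. *Comm. Pure Appl. Math.* 34, 1981.

R. Delogne and L. Jacques. Random features for Grassmannian kernel approximation with bounded rank-one projections. arXiv:2608.04227, 2026.

C. Godsil and I. Gutman. On the matching polynomial of a graph. In *Algebraic Methods in Graph Theory*, 1981.

R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants.* Springer, 2009.

I. Han, A. Zandieh and H. Avron. Random Gegenbauer features for scalable kernel methods. *ICML*, 2022.

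R. Howe. Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond. In *The Schur Lectures (1992)*, 1995.

A. James and A. Constantine. Generalized Jacobi polynomials as spherical functions of the Grassmann manifold. *Proc. London Math. Soc.* 29, 1974.

P. Koev and A. Edelman. The efficient evaluation of the hypergeometric function of a matrix argument. *Math. Comp.* 75, 2006.

P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156, 1986.

K. Neergård. Fock space dualities. *J. Math. Phys.* 61, 2020.

H. Neuberger. Burgers' equation in 2D SU(N) YM. *Phys. Lett. B* 666, 2008.

M. Oszmaniec, N. Dangniam, M. Morales and Z. Zimborás. Fermion sampling: a robust quantum computational advantage scheme using fermionic linear optics and magic input states. *PRX Quantum* 3, 2022.

A. Parashar, D. Long, D. Saha and K. Choromanski. Manifold random features. arXiv:2602.03797, 2026.

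A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

E. Shojaee, C. Jackson, C. Riofrío, A. Kalev and I. Deutsch. Optimal pure-state qubit tomography via sequential weak measurements. *Phys. Rev. Lett.* 121, 2018.

B. Terhal and D. DiVincenzo. Classical simulation of noninteracting-fermion quantum circuits. *Phys. Rev. A* 65, 2002.

M. Zirnbauer. Supersymmetry for systems with unitary disorder: circular ensembles. *J. Phys. A* 29, 1996.
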